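# $s$-Concave Densities, Shell by Shell: the Risk of the Multivariate Rényi Divergence Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenker and Mizera proposed in 2010 to estimate a heavy-tailed $s$-concave density by minimizing a Rényi-type divergence. Han and Wellner proved that the estimator is consistent on $\mathbb R^d$ for $-1/(d+1)<s<0$ and left its global rate open. Does it match maximum likelihood? Is it uniform over the class? What happens in higher dimensions?

We answer these questions for every $d\ge2$ and every such $s$. Up to logarithmic factors, the worst-case squared Hellinger risk is $n^{-2/(d+1)}+n^{d+1+1/s}$. The estimator therefore attains the rate $n^{-2/(d+1)}$, which no estimator can beat, exactly when $s\ge-(d+1)/((d+1)^2+2)$. The proof starts from an identity that Nock *et al.* used for $f$-GANs, which reads the Bregman divergence of a deformed exponential family as an $f$-divergence with a point-dependent signature. We build discriminators for each shell on which that signature is nearly constant. Away from their shell they are made of ruled convex surfaces, and this limits the influence of distant observations.

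## 1 Introduction

Koenker and Mizera [12] extended log-concave density estimation to heavy tails. For $s<0$, a density $f$ on $\mathbb R^d$ is *$s$-concave* if $f^s$ is convex. The class contains all log-concave densities, along with Student and Pareto-type laws. Their estimator $\hat f$ replaces the log-likelihood by a criterion dual to a Rényi entropy. It solves a convex program and has no tuning parameter besides $s$. Han and Wellner [10] developed its theory for $-1/(d+1)<s<0$, the range in which every member of the class has a mean. They proved consistency in all dimensions and pointwise limit laws on the line.

Global rates did not follow. Doss and Wellner list them as an open problem [5, §5.4]. Han and Wellner ask for a "basic inequality" that would produce them, expect some uniformity over the class, and raise higher dimensions as a separate question [10, §5.2, §5.3]. The maximum likelihood estimator (MLE), by contrast, is now well understood. For $d\ge2$, in squared Hellinger distance and up to logarithms,
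$$\boxed{h^2(\text{MLE},f)\ \lesssim\ n^{-2/(d+1)}}\tag{1}$$
For log-concave densities this is due to Kim and Samworth [11] when $d\le3$, and to Kur, Dagan and Rakhlin [13], after [4], when $d\ge4$. Han [9] treated $s$-concave densities. No estimator has a smaller worst-case risk [11]. To our knowledge, no rate for $\hat f$ has been published in any dimension $d\ge2$.

Why do the proofs of (1) not transfer? The optimality of the MLE compares two logarithms, and their difference is a function of the density ratio. The optimality of $\hat f$ compares two *deformed* logarithms $\log_\chi$, and their difference is not. Nock, Cranko, Menon, Qu and Williamson [15] met this obstacle when linking deformed exponential families to the variational $f$-GAN game. They removed it by rescaling the signature $\chi$ at each point:
$$\boxed{\log_\chi\hat f-\log_\chi f=\log_{\chi_f}(\hat f/f)},\qquad \chi_p(z):=\chi(pz)/p.\tag{2}$$

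**Our first contribution** is the rate of $\hat f$. For $d\ge2$ and $-1/(d+1)<s<0$, up to logarithms,
$$\boxed{\sup_f\ \mathbb E\,h^2(\hat f,f)\ \approx\ n^{-2/(d+1)}+n^{d+1+1/s}}\tag{3}$$
The supremum runs over *all* $s$-concave densities, with no condition on smoothness, support or scale.

**Our second contribution** is the set of basic inequalities behind (3). The rescaling in (2) is nearly constant on dyadic shells of $f$, so we play one variational game per shell. Three facts make this work:

- (a) the discriminators of a shell are ruled outside it, and a ruled convex surface can be approximated with as few planes as a convex surface of one dimension less;
- (b) the convex envelope of $f^s$ and $\hat f^s$ is as close to $f^s$ as $\hat f^s$ is, up to a constant;
- (c) a distant observation can make a discriminator large only at a cost near its shell, unless it falls in a small deterministic set.

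**Our last contribution** is the threshold that (3) implies. The estimator is minimax optimal, up to logarithms, for $s\ge-(d+1)/((d+1)^2+2)$. This includes classes with infinite variance. Below the threshold its risk is polynomially larger than $n^{-2/(d+1)}$, already at a single Student density.

Section 2 gives definitions. Section 3 derives the loss we work with and states the main bound. Section 4 builds the discriminators, Section 5 draws the consequences, and Section 6 concludes. The longer proofs are in the Appendix. We do not consider $d=1$, where $\hat f$ has an explicit characterization [10, Theorem 2.12].

## 2 Definitions

Throughout, $d\ge2$, $-1/(d+1)<s<0$, and
$$r:=-1/s,\qquad a:=r-d>1,\qquad \alpha:=2/(d+1).$$
The letter $C$ denotes constants that depend only on $(d,s)$. We write $A\lesssim B$ for $A\le C(\log n)^CB$. We let $h^2(f,f'):=\int(\sqrt f-\sqrt{f'})^2$ and $\operatorname{clip}(z):=\min(\max(z,0),1)$.

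**Definition 1.** The *signature* is $\chi(z):=z^{1+1/r}$. Its $\chi$-logarithm [14] is
$$\log_\chi z:=\int_1^z\frac{dt}{\chi(t)}=r(1-z^{-1/r}).$$
The class $\mathcal F_s$ consists of the densities $f=g^{-r}$ with $g:\mathbb R^d\to(0,\infty]$ closed and convex.

Thus $\mathcal F_s$ is a deformed exponential family whose natural parameter $\log_\chi f=r(1-g)$ is a concave function. Let $X_1,\dots,X_n$, $n\ge d+1$, be independent with density $f=g^{-r}\in\mathcal F_s$. Write $P$ for their law, $P_n$ for the empirical measure, and $P\varphi$ for $\int\varphi\,dP$.

**Definition 2** [12]. The *Rényi divergence estimator* is $\hat f:=\hat g^{-r}$, where $\hat g$ minimizes
$$P_n\gamma+\frac1{r-1}\int\gamma^{1-r}$$
over closed convex $\gamma\ge0$ that equal $+\infty$ outside the convex hull of the sample.

**Theorem 3** ([12, Theorems 3.1, 4.1], [10, Theorem 2.9]). *Almost surely, $\hat g$ exists, is unique and polyhedral, and $\hat f$ is a density. For every polyhedral convex $\gamma$ that is finite on the hull,*
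$$\int(\gamma-\hat g)\hat f\ \le\ P_n(\gamma-\hat g).\tag{4}$$

The function $\hat g$ is positive, since a zero would make $\int\hat g^{1-r}$ infinite. Inequality (4) is the first-order condition in the direction $\gamma-\hat g$. In the language of GANs, $\gamma-\hat g$ is a *discriminator* that fails to favor the fitted density over the data.

## 3 From deformed logarithms to a Hellinger bound

**A loss that depends on the ratio only** — For our signature, $\chi_p=p^{1/r}\chi$, so (2) becomes
$$r(g-\hat g)=\log_\chi\hat f-\log_\chi f=g\cdot\log_\chi(\hat f/f).\tag{5}$$
The natural discriminator $g-\hat g$ therefore measures an $f$-divergence *weighted by $g$*. We want the unweighted one. On $\{f>0\}$, which contains the hull, let
$$\delta:=\min\big(1,\ |\log_\chi(\hat f/f)|/r\big)=\min(1,|\hat g/g-1|).$$
Define the *overshoot*, the *undershoot* and their sum by
$$H^+:=\int\delta\,(\hat f-f)_+,\qquad H^-:=\int_{\hat f<f}\delta^2f,\qquad H:=H^++H^-\le2.$$

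**Lemma 4.** *We have $P(\delta^21_{\hat g<g})\le H^+$, hence $P\delta^2\le H$. Moreover $h^2(\hat f,f)\le r^2H$.*

*Proof.* Let $v=\hat g/g$, so that $\hat f=v^{-r}f$. If $v<1$, then $\delta=1-v\le v^{-r}-1$ and
$$(v^{-r/2}-1)^2\le(1-v^{r/2})(v^{-r}-1)\le r\delta(v^{-r}-1).$$
If $v>1$, then $1-v^{-r/2}\le r\delta$. ∎

*Remark.* The weight in (5) cannot simply be bounded below and forgotten. For the Student density $f\propto(1+|x|^2)^{-r/2}$, the sample extends to distance about $n^{1/a}$. The $g$-weighted mass beyond that distance is about $n^{1/a-1}$, which exceeds $n^{-\alpha}$ whenever $a<(d+1)/(d-1)$.

**Shells** — The level sets of $g$ are compact because $f$ is integrable. An affine change of variables preserves $h$, commutes with the estimator, and multiplies $g$ by a constant. We may therefore assume $\min g=g(0)=1$. For $j\ge1$ let
$$K_j:=\{g\le2^j\},\qquad S_j:=K_j\setminus K_{j-1}\ \ (S_1:=K_1),\qquad \mu_j:=2^{-jr}\cdot\text{Lebesgue}.$$
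On the *shell* $S_j$ the weight in (5) is constant up to a factor 2. Also,
$$\mu_j\le P\ \text{ on }K_j,\qquad P\le2^r\mu_j\ \text{ on }S_j.\tag{6}$$

The index $k$ will denote the shell under study, and $j>k$ a more distant one. We always write
$$R:=2^k,\qquad\Lambda:=2^{j-k},\qquad m:=\Lambda^{-a}.$$
Convexity gives $g(x/2\Lambda)\le1+R/2\le R$ for $x\in K_j$. Since $\mu_k(K_k)\le1$, it follows that
$$K_j\subset2\Lambda K_k,\qquad\mu_j(K_j)\le2^dm,\qquad P(g>u)\le Cu^{-a}\quad(u\ge1).\tag{7}$$
Likewise, for $y\in K_k$ the contraction $\pi_y(x):=y+(x-y)/\Lambda$ maps $K_j$ into $K_{k+1}$. If $\pi:A\to K_{k+1}$ is any injective map with Jacobian at least $\Lambda^{-d}$, then (6) gives
$$\int_A\varphi\circ\pi\,d\mu_j\ \le\ 2^rm\int_{\pi(A)}\varphi\,dP\qquad\text{for all }\varphi\ge0.\tag{8}$$

**The main bound** — Fix $u\in[n^{1/a},n]$. Let $\Omega_u$ be the event that $g(X_i)\le u$ for all $i$, and let
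$$J:=\lceil\log_2u\rceil,\qquad\varepsilon:=n^{-\alpha}(1+u^{1+\alpha-a}).$$
On $\Omega_u$ the estimator vanishes outside $K_J$. From now on all shell indices are at most $J$.

**Theorem 5.** *Uniformly over $f\in\mathcal F_s$ and $u\in[n^{1/a},n]$,*
$$\mathbb E\big[h^2(\hat f,f)\,1_{\Omega_u}\big]\lesssim\varepsilon.$$

Since $h^2\le2$, it suffices to prove this for $n$ larger than a constant. This is the purpose of the next Section.

## 4 Two discriminators for each shell

**Sampling error on a convex set** — For a convex set $A$, let $\mathcal B(A)$ be the class of functions $1_A\operatorname{clip}(\pm(F_1-F_2))$, where $F_1:A\to[0,2]$ and $F_2:A\to(-\infty,\infty]$ are convex. Let
$$z_j(A):=\frac{1+(n\mu_j(A))^{1-\alpha}}n.$$

**Lemma 6.** *There is an event $\Omega_0$ of probability at least $1-1/n$ on which, for all $j\le J$, all convex $A\subset K_j$ and all $b\in\mathcal B(A)$,*
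$$|(P_n-P)(b1_{S_j})|\lesssim\sqrt{z_j(A)\,P(b^21_{S_j})}+z_j(A).$$
*In particular, $P_n(A\cap S_j)\lesssim\mu_j(A)+1/n$.*

(Proof in Appendix, Section A.)

**Ruled surfaces** — Fix $k<j$ and a polyhedral convex function $\psi$, which may take the value $+\infty$.

**Definition 7.** An affine function $\ell\le\psi$ is *anchored* if $\ell(y)=\psi(y)=g(y)$ for some $y\in\operatorname{int}K_k$, called its *anchor*. The *ruled region* $U$ is the set of $x\in K_j$ such that $2R<\psi(x)\le J2^j$ and $\psi(x)=\ell(x)$ for some anchored $\ell$.

For $x\in U$, the graph of $\psi$ contains the whole segment from $x$ back to the anchor. A general convex function needs about $t^{-d/2}$ affine pieces to be approximated within $t$. These segments reduce the exponent to $(d-1)/2$.

**Lemma 8.** *Let $t\in(0,1]$ and $w\ge1/n$. There are distinct anchored functions $\ell_1,\dots,\ell_M$ and disjoint convex cells $A_1,\dots,A_M\subset K_j\cap\{\psi\le J2^j\}$ such that:*

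1. *on $A_i$, $\ \ell_i=\max_{i'}\ell_{i'}$ and $0\le\psi-\ell_i\le t2^j$;*
2. *$M\lesssim(tw)^{\alpha-1}$ and $\mu_j(U\setminus\bigcup_iA_i)\lesssim mw(tw)^{\alpha-1}$;*
3. *$\sum_i\mu_j(A_i)^{1-\alpha}\lesssim(m/t)^{1-\alpha}$.*

(Proof in Appendix, Section B.)

**Corollary 9.** *Let $t\in(0,1]$ and $\zeta(t):=n^{-1}(nm/t)^{1-\alpha}$. There is a set $V\subset S_j\cap\{2R<\psi\le J2^j\}$, which depends on the sample only through $\psi$, with $P((S_j\cap U)\setminus V)\lesssim\zeta(t)$ and the following property. Let $b=\operatorname{clip}(\pm(\psi-\hat g)/(t2^j))$ where $\psi<\infty$, and $b=0$ elsewhere. Then on $\Omega_0$,*
$$|(P_n-P)(b1_V)|\lesssim\sqrt{\zeta(t)\,P(b^21_{S_j})}+\zeta(t).$$

*Proof.* Use Lemma 8 with $w=1/(nm)$, and let $V=S_j\cap\{\psi>2R\}\cap\bigcup_iA_i$. Parts 2 and 3 give the bound on the uncovered set, and also $\sum_iz_j(A_i)\lesssim\zeta(t)$. Apply Lemma 6 on $A_i$ and on $A_i\cap\{\psi\le2R\}$, with $F_1=(\psi-\ell_i)/(t2^j)$ and $F_2=(\hat g-\ell_i)/(t2^j)$. Subtract, and sum over $i$ by Cauchy–Schwarz. ∎

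**Convex envelopes** — For a finite set $Y\subset\operatorname{int}\operatorname{dom}g$, let $G_Y$ be the largest convex function with $G_Y\le\hat g$ everywhere and $G_Y\le g$ on $Y$. It is polyhedral and positive. Let $G$ be the decreasing limit of $G_Y$ as $Y$ increases to a fixed countable dense subset of $\operatorname{int}\operatorname{dom}g$. Then $G$ is convex, $G\le\hat g$, and by continuity $G\le g$ on $\operatorname{int}\operatorname{dom}g$.

**Lemma 10.**

1. *$P(1-G_Y/g)_+^2\le CH$ for every $Y$, and $P(1-G/g)^2\le CH$.*
2. *Let $Y\subset\operatorname{int}K_k$. Let $b=\operatorname{clip}((\hat g-G_Y)/R)$ where $G_Y<\infty$, and $b=0$ elsewhere. Then $Pb^2\le CH$.*

(Proof in Appendix, Section C.)

**The two games** — To detect undershoot on $S_k$, we lower $\hat g$ and take $\gamma=\max(G_Y,\hat g-R)$ in (4). Convexity forces this discriminator to act also where $\hat f>f$, which is the wrong sign. Lemma 10 controls that part.

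**Theorem 11.** *On $\Omega_0\cap\Omega_u$, $\ H\lesssim H^++n^{-\alpha}$.*

(Proof in Appendix, Section D.) To detect overshoot, we raise $\hat g$ to the tangent planes of $g$ over $K_k$. Now the sign is right everywhere, but the discriminator can grow linearly, so distant observations matter.

**Theorem 12.** *For every $\theta\in(0,1]$ there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\lesssim\varepsilon/\theta$ such that $H^+\lesssim\theta H+\Xi$ on $\Omega_0\cap\Omega_u$. The implied factors do not depend on $\theta$.*

(Proof in Appendix, Section E.)

*Proof of Theorem 5.* On $\Omega_0\cap\Omega_u$ the two Theorems give $H\le L(\theta H+\Xi+n^{-\alpha})$, where $1\le L\lesssim1$ does not depend on $\theta$. With $\theta=1/(2L)$ we get $\mathbb E[H1_{\Omega_0\cap\Omega_u}]\lesssim\varepsilon$. The complement of $\Omega_0$ contributes at most $2/n$. Lemma 4 concludes. ∎

## 5 Consequences for density estimation

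### 5.1 The worst-case risk

**Theorem 13.** *Let $d\ge2$ and $-1/(d+1)<s<0$. For all $n\ge d+1$,*
$$\frac1C\Big(n^{-\frac2{d+1}}+n^{d+1+\frac1s}\Big)\ \le\ \sup_{f\in\mathcal F_s}\mathbb E\,h^2(\hat f,f)\ \le\ C(\log n)^C\Big(n^{-\frac2{d+1}}+n^{d+1+\frac1s}\Big).$$
*The lower bound $n^{d+1+1/s}/C$ holds at the Student density $f\propto(1+|x|^2)^{-r/2}$.*

(Proof in Appendix, Section F.) The second term has a simple cause. The estimator reproduces the sample mean, and one observation of size $n$ is enough to displace that mean.

### 5.2 When is the estimator optimal?

Comparing the two exponents, and using the lower bound of [11] for all estimators, gives the following.

**Corollary 14.** *The worst-case risk of $\hat f$ is $\lesssim n^{-2/(d+1)}$ if and only if*
$$s\ \ge\ -\frac{d+1}{(d+1)^2+2}.$$
*In that case $\hat f$ is minimax optimal over $\mathcal F_s$ up to logarithmic factors.*

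The threshold is $-3/11$ for $d=2$ and $-2/9$ for $d=3$. In terms of the tail index it reads $a\ge(d+3)/(d+1)$. Since this number is below 2, a finite variance is not needed.

### 5.3 Typical samples

Take $u=n^{1/a}\log n$, which is at most $n$ for large $n$. By (7), $\Omega_u$ has probability tending to one. Theorem 5 and Markov's inequality then give:

**Corollary 15.** *Uniformly over $\mathcal F_s$, with probability tending to one,*
$$h^2(\hat f,f)\lesssim n^{-\frac2{d+1}}+n^{-\frac{d+3}{d+1}\left(1-\frac1a\right)}.$$

The threshold is the same as in Corollary 14. Below it, the typical loss is polynomially smaller than the worst-case risk.

## 6 Conclusion

We have determined the exponent of the worst-case Hellinger risk of the Rényi divergence estimator in every dimension $d\ge2$, for all $-1/(d+1)<s<0$. The rescaled signature of [15] identifies the weight that separates the estimator's own divergence from the Hellinger distance. Discriminators adapted to each shell remove that weight. We have not optimized the logarithmic factors, and we have not shown that the second exponent in Corollary 15 is sharp.

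---

# Appendix on proofs

**Contents.** A: Lemma 6. B: Lemma 8. C: Lemma 10. D: Theorem 11. E: Theorem 12. F: Theorem 13.

**Summary of notations.** The exponents are $r=-1/s$, $a=r-d$ and $\alpha=2/(d+1)$. Note that $\alpha(d-1)/2=1-\alpha$. For shells $k<j\le J$ we have $R=2^k$, $\Lambda=2^{j-k}\le u$ and $m=\Lambda^{-a}$. Constants $C$ never contain logarithms, while $\lesssim$ may.

## A Proof of Lemma 6

We use four published results.

- **(R1)** [2], [7, Chapter 8]. The convex subsets of a simplex can be covered by $\exp(C\eta^{-(d-1)/2})$ brackets of relative volume $\eta$, with compact convex (possibly empty) inner sets.
- **(R2)** [8, Theorem 1.5]. On a compact convex subset of the unit disc, convex functions bounded by 1 have $L^2$ bracketing entropy at most $C\eta^{-1}\log^{3/2}(e/\eta)$, for $0<\eta<1$.
- **(R3)** [16, Lemma 3.4.2]. Consider a class bounded by 1 with second moments at most $v$. Let $Z$ be the supremum of $|P_n-P|$ over it, and let $I=\int_0^{\sqrt v}\sqrt{1+\log N_{[\,]}(\eta,L^2(P))}\,d\eta$. Then $\mathbb EZ\le C(I/\sqrt n+I^2/(nv))$.
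- **(R4)** Talagrand's inequality [1]. In the same setting, $Z\le2\mathbb EZ+C(\sqrt{vx/n}+x/n)$ with probability at least $1-e^{-x}$.

Measurability is handled as usual by restricting to rational polyhedral sets and functions.

**Reduction to simplices** — Fix $j$. By John's theorem, choose coordinates in which $K_j$ has diameter at most 1 and volume at least $1/C$. Then $\mu_j\le C\cdot$Lebesgue. For convex $A\subset K_j$, the $2/n$-neighborhood of $A$ lies in a simplex of diameter at most $C$ and volume at most $C(|A|+1/n)$. Move each vertex by at most $1/n$ to a point of a fixed grid. The new simplex $\Delta$ contains $A$, satisfies $\mu_j(\Delta)\le C(\mu_j(A)+1/n)$, and belongs to a deterministic family of size $n^C$.

Fix such a $\Delta$, and put $N=1+n\mu_j(\Delta)$ and $z=N^{1-\alpha}/n$. By (6), the restriction of $P$ to $S_j\cap\Delta$ is at most $CN/n$ times the uniform law on $\Delta$. Let $Z(v)$ be the supremum of $|(P_n-P)(b1_{S_j})|$ over convex $A\subset\Delta$ and $b\in\mathcal B(A)$ with $P(b^21_{S_j})\le v$. We claim that
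$$\mathbb EZ(v)\lesssim\sqrt{vz}+z\qquad(v\ge z).\tag{9}$$
Replacing $F_2$ by $\min(\max(F_2,-1),3)$ does not change $b$, so we make this replacement.

**The case $d\ge3$** — As in [4, 9, 13], we reduce to convex sets. We have
$$\operatorname{clip}(F_1-F_2)=\max(F_1,F_2)-\max(F_1,F_2+1)+1,$$
and likewise with $F_1,F_2$ exchanged. Each term is bounded and has convex sublevel sets. Integrating over the levels gives $Z(v)\le C\sup_A|(P_n-P)(A\cap S_j)|$, where $A$ runs over convex subsets of $\Delta$.

Chain the brackets of (R1) at the scales $\eta=2^{-i}$ with $2^i\le N^\alpha$. By Bernstein's inequality, the largest link at level $i$ has expectation at most
$$\frac Cn\Big(\sqrt{N2^{-i}\,2^{i(d-1)/2}}+2^{i(d-1)/2}\Big)\le Cz.$$
The finest brackets have $P$-mass at most $Cz$ in $S_j$, and there are at most $C\log n$ levels. This gives (9).

**The case $d=2$** — Map $\Delta$ to a fixed triangle. Bracket the convex sets $A$ and $A\cap\{F_2<3\}$ within area $\eta^2$ by (R1). On the inner sets, bracket $F_1$ and $F_2$ by (R2). The clip function is monotone and Lipschitz, so the functions $b$ have bracketing entropy at most $C\eta^{-1}\log^{3/2}(e/\eta)$ in $L^2$ of the uniform law. For $v\ge z=N^{1/3}/n$ we obtain
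$$I\lesssim\sqrt v+(vN/n)^{1/4}\le2\sqrt{nvz},$$
and (R3) gives (9).

**Conclusion** — Apply (R4) with $x=C\log n$ to every $j$, every $\Delta$, and every $v\in\{z,2z,4z,\dots\}$ up to the first value above 1. A union bound defines $\Omega_0$. For a given $b$, use the smallest such $v$ with $v\ge P(b^21_{S_j})$, and note that $z\le Cz_j(A)$. For the last assertion, take $b=1_A$ and use $z_j(A)\le\mu_j(A)+2/n$. ∎

## B Proof of Lemma 8

Choose linear coordinates in which $K_k$ has diameter at most 1 and volume at least $1/C$, and divide all heights by $R$. Then $K_j$ contains the origin and has diameter at most $2\Lambda$, and $\mu_j\le Cm\Lambda^{-d}\cdot$Lebesgue. The required accuracy becomes $t\Lambda$.

Call $\sqrt{1+|\nabla\ell|^2}$ the *slope* of $\ell$. Inside a ball of radius $CJ\Lambda$, a convex surface has area $\lesssim\Lambda^d$. Hence, for any convex $\varphi$ and any $\sigma\ge1$,
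$$\mu_j\{x\in K_j:\ |\varphi(x)|\le J\Lambda,\ \varphi\text{ has slope at least }\sigma\text{ at }x\}\lesssim m/\sigma.\tag{10}$$

Let $Q=t(tw)^{-\alpha}$. Then $Q\le n$ and $m/Q=mw(tw)^{\alpha-1}$. If $Q<1$, take $M=0$ and use (7). So assume $Q\ge1$.

For $x\in U$, choose an anchored $\ell_x$ with $\ell_x(x)=\psi(x)$, and let $y_x$ be its anchor. By (10), the points for which $\ell_x$ has slope above $Q$ have measure $\lesssim m/Q$. We discard them. For the others, let $\Sigma_x$ be the segment from $(y_x,\psi(y_x))$ to $(x,\psi(x))$. It lies in the graphs of both $\ell_x$ and $\psi$. Its length is between 1 and $3J\Lambda$, because $\psi(y_x)\le1$ and $2<\psi(x)\le J\Lambda$.

Put $x$ in *class* $(p,q)$ if $\Sigma_x$ has length in $[2^p,2^{p+1})$ and $\ell_x$ has slope in $[2^q,2^{q+1})$. There are $\lesssim1$ classes.

**Selecting planes in one class** — We adapt the construction of [3, 6], packing segments in place of points. Let $\eta^2=t2^{-q}/(4J)$ and $E=2^{-p}\operatorname{epi}\psi$. Let $\nu_x$ be the downward unit normal of the graph of $\ell_x$. It is an outer normal of $E$ along $2^{-p}\Sigma_x$. Take the half of $2^{-p}\Sigma_x$ that is farther from the anchor, and translate it by $\nu_x$. The resulting segment $\Sigma'_x$ has length at least $1/2$. It lies in a ball of radius 5, on the boundary of the convex set $E+\text{unit ball}$.

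Select a maximal family of the $\Sigma'_x$ with pairwise distances greater than $\eta$. Their $\eta/2$-neighborhoods in $\mathbb R^{d+1}$ are disjoint, and each has volume at least $\eta^d/C$. All lie within $\eta$ of a bounded part of a convex surface, a region of volume at most $C\eta$. The family therefore has size at most
$$C\eta^{1-d}\lesssim(2^q/t)^{(d-1)/2}.\tag{11}$$

Let $x$ be any point of the class. By maximality there are a selected $x'$, and points $\xi,\xi'$ on the far halves of $2^{-p}\Sigma_x$ and $2^{-p}\Sigma_{x'}$, such that $|\xi+\nu_x-\xi'-\nu_{x'}|\le\eta$. Since $\langle\xi-\xi',\nu_x\rangle\ge0$,
$$\langle\xi'-\xi,\nu_{x'}\rangle\le\langle\xi-\xi',\nu_x-\nu_{x'}\rangle\le\eta^2/4.$$
The left side is the distance from $\xi$ to the rescaled graph of $\ell_{x'}$. That distance is affine and nonnegative along $2^{-p}\Sigma_x$, so it is at most $\eta^2/2$ at the far endpoint. Undoing the scaling and passing to vertical distance gives
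$$\psi(x)-\ell_{x'}(x)\le2^{q+1}\cdot2^p\eta^2/2\le t\Lambda.\tag{12}$$

**The cells** — Let $\ell_1,\dots,\ell_M$ be the distinct functions selected over all classes. Let $A_i$ be the set of $x\in K_j$ at which $i$ is the first index maximizing $\ell_i(x)$ and
$$\psi(x)\le J\Lambda,\qquad\psi(x)-\ell_i(x)\le t\Lambda,\qquad\ell_i(x)\ge-\Lambda.$$
These sets are convex and disjoint, and satisfy part 1. By (12) they cover every point of $U$ that was not discarded. By (11), $M\lesssim(Q/t)^{(d-1)/2}=(tw)^{\alpha-1}$. This proves part 2.

Apply (10) to $\max_i\ell_i$. The cells with slope in $[2^q,2^{q+1})$ have total measure $\lesssim m2^{-q}$. By (11) and Hölder's inequality, their contribution to $\sum_i\mu_j(A_i)^{1-\alpha}$ is
$$\lesssim(m2^{-q})^{1-\alpha}(2^q/t)^{\alpha(d-1)/2}=(m/t)^{1-\alpha}.$$
Summing over $q$ proves part 3. ∎

## C Proof of Lemma 10

The domain of $G_Y$ is a polytope contained in $\operatorname{dom}g$. Triangulate it, without adding vertices, into simplices on which $G_Y$ is affine. Each vertex is either a point of $Y$ where $G_Y=g$ (*type $g$*) or a point where $G_Y=\hat g$ (*type $\hat g$*). Assign one type to each vertex.

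On each simplex, $e:=g-G_Y$ and $\hat e:=\hat g-G_Y\ge0$ are convex. Hence $e\le0$ on the face spanned by the vertices of type $g$, and $\hat e=0$ on the face spanned by those of type $\hat g$.

Call a simplex *mixed* if it has $p\ge1$ vertices of type $g$ and $q\ge1$ of type $\hat g$. Its interior points are uniquely written $x=(1-\tau)y+\tau z$, with $y$ and $z$ in these two faces. In these coordinates, Lebesgue measure is proportional to $(1-\tau)^{p-1}\tau^{q-1}d\tau\,dy\,dz$. Consequently:

($*$) Suppose that $\tau\mapsto\tau'\in[0,\tau]$ has derivative at least $\lambda_0\in(0,1]$. Then $x\mapsto x'=(1-\tau')y+\tau'z$ maps the interior of the simplex injectively into itself, with Jacobian at least $\lambda_0^q\ge\lambda_0^d$.

**Part 1** — On a simplex that is not mixed, $(1-G_Y/g)_+\le\delta$. On a mixed one, take $\tau'=\tau/(2-\tau)$, so that ($*$) holds with $\lambda_0=1/2$. With $\lambda=1/(2-\tau)\in[1/2,1]$,
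$$x'=\lambda x+(1-\lambda)y,\qquad x=\tfrac1{2\lambda}x'+\big(1-\tfrac1{2\lambda}\big)z.$$
Suppose $G_Y(x)<g(x)$. Since $1-\lambda\le1-\tau$, $g(y)\le G_Y(y)$ and $G_Y(z)>0$,
$$g(x')\le g(x)+(1-\tau)G_Y(y)\le g(x)+G_Y(x)\le2g(x).\tag{13}$$
Convexity gives $e(x')\le\lambda e(x)$ and $\hat e(x')\ge2\lambda\hat e(x)$. If $\hat g(x)<\infty$, it follows that
$$(\hat g-g)(x')\ge\lambda\big(2\hat e(x)-e(x)\big)=\lambda\big(e(x)-2(g-\hat g)(x)\big).$$
Thus $e(x)\le2(g-\hat g)_+(x)+2(\hat g-g)_+(x')$. Divide by $g(x)$, and use (13) and $e\le g$:
$$(1-G_Y/g)(x)\le2\delta(x)+4\delta(x').$$
If $\hat g(x)=\infty$, this holds because $\delta(x)=1$. By (13), $f(x)\le2^rf(x')$. Now square, integrate, change variables by ($*$), and apply Lemma 4. The bound for $G$ follows by monotone convergence.

**Part 2** — On $K_{k+1}$ we have $g\le2R$, so $b\le2\delta+2(1-G_Y/g)_+$. By part 1, $P(b^21_{K_{k+1}})\le CH$.

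Let $j>k+1$, where for once $j$ may exceed $J$. Simplices with only vertices of type $g$ lie in $K_k$, and $b=0$ on those with only vertices of type $\hat g$. So only mixed simplices contribute on $S_j$. Take $\tau'=\tau/\Lambda$, so that $x'=\pi_y(x)\in K_{k+1}$. Since $x\in[x',z]$ and $\hat e(z)=0$, we have $b(x)\le b(x')$. By ($*$), (6) and (8),
$$P(b^21_{S_j})\le4^r\Lambda^{-a}P(b^21_{K_{k+1}}).$$
Summing over $j$ ends the proof. ∎

## D Proof of Theorem 11

Fix $k\le J$ and a finite $Y\subset\operatorname{int}K_k$. Let $\psi=G_Y$, and let $b$ be as in Lemma 10, part 2. Inequality (4) with $\gamma=\max(\psi,\hat g-R)$ reads $P_nb\le\int b\hat f$.

Let $\tilde b$ equal $b$ on $K_k\cap\{\psi\le2R\}$ and on each $S_j\cap\{\psi\le J2^j\}$ with $k<j\le J$, and let $\tilde b=0$ elsewhere. Since $P_n\tilde b\le P_nb$,
$$\int\tilde b\,(f-\hat f)_+\ \le\ \int b\,(\hat f-f)_++\int(b-\tilde b)\hat f+(P-P_n)\tilde b.\tag{14}$$

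**First term** — Where $g/2\le\hat g<g$, we have $\hat f-f\le C\delta f$. Where $\hat g<g/2$, we have $b\le1\le2\delta$. By Cauchy–Schwarz and Lemmas 4 and 10, the term is at most $C\sqrt{HH^+}$.

**Second term** — Recall that $\hat f=0$ outside $K_J$. If $b\ne\tilde b$ at a point of $S_j$ with $j>k$, then $\hat g\ge\psi>Jg$ there, so $\hat f\le J^{-r}\delta^2f$. If $b\neq\tilde b$ at a point of $K_k$, that point is outside $\operatorname{conv}Y$. The term is therefore at most $J^{-r}H+\int_{K_k\setminus\operatorname{conv}Y}\hat f$.

**Third term** — On $S_j\cap\{\psi\le2R\}$, apply Lemma 6 with $A=K_j\cap\{\psi\le2R\}$, $F_1=\psi/R$ and $F_2=\hat g/R$. Here $z_j(A)\le2n^{-\alpha}$.

Now let $j>k$ and consider $S_j\cap\{2R<\psi\le J2^j\}$. A point of this set with $b>0$ lies in a simplex of Section C that has a vertex of type $g$. The affine function of that simplex is anchored, so the point is in $U$. Apply Corollary 9 with $t=1/\Lambda$, for which
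$$\zeta(t)=n^{-\alpha}\Lambda^{(1-a)(1-\alpha)}\le n^{-\alpha}.$$
The points outside $V$ contribute at most $P((S_j\cap U)\setminus V)\lesssim n^{-\alpha}$, because $0\le b\le1$. Summing over $j$ and using $Pb^2\le CH$,
$$(P-P_n)\tilde b\lesssim\sqrt{Hn^{-\alpha}}+n^{-\alpha}.$$

**Conclusion** — Let $Y$ increase to a dense subset of $\operatorname{int}K_k$. Then $\int_{K_k\setminus\operatorname{conv}Y}\hat f\to0$, and $\lim\psi\le g$ on $\operatorname{int}K_k$. Almost everywhere on $S_k\cap\{\hat g>g\}$ we therefore have $\liminf\tilde b\ge\delta/2$. On that set also $f-\hat f\ge\delta f/2$. By Fatou's lemma, the left side of (14) is in the limit at least a quarter of the contribution of $S_k$ to $H^-$.

Sum over $k\le J$. By (7), the complement of $K_J$ contributes at most $C/n$ to $H^-$. We obtain
$$H^-\le CJ^{1-r}H+L\Big(\sqrt{H(H^++n^{-\alpha})}+n^{-\alpha}\Big)$$
for some $L\lesssim1$. Since $J\ge a^{-1}\log_2n$, we have $CJ^{1-r}\le1/2$ for large $n$. Add $H^+$ to both sides and solve for $H$. ∎

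## E Proof of Theorem 12

Fix $k\le J$ and a deterministic finite set $Y\subset\operatorname{int}K_k$. For $y\in Y$ let $\ell_y$ be a tangent plane of $g$ at $y$, and put
$$\psi:=\max_{y\in Y}\ell_y\le g,\qquad D:=(\psi-\hat g)_+/R.$$
The function $\psi$ is deterministic, and hence so are the sets that Lemma 8 and Corollary 9 attach to it. For $j>k$ its ruled region is $U=K_j\cap\{\psi>2R\}$, and $D<\Lambda$ on $K_j$.

Inequality (4) with $\gamma=\max(\psi,\hat g)$ gives
$$\int D\,(\hat f-f)\ \le\ (P_n-P)D=\sum_{j\le J}(P_n-P)(D1_{S_j}).\tag{15}$$
The integrand on the left is nonnegative. Call a quantity *acceptable* if, on $\Omega_0\cap\Omega_u$, it is $\lesssim\theta H+\Xi'$ for some $\Xi'\ge0$ with $\mathbb E\,\Xi'\lesssim\varepsilon/\theta$, uniformly in $Y$. For example, $\sqrt{\varepsilon H}+\varepsilon/\theta$ is acceptable. We show that each term on the right of (15) is acceptable.

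**Step 1: the size of $D$** — On $K_k$ we have $D\le\delta$. Let $j>k$, and let $x\in K_j$ satisfy $D(x)>0$ and $\psi(x)=\ell_y(x)$. The function $\ell_y-G$ is concave, nonnegative at $y$, and at least $RD(x)$ at $x$. Hence
$$(g-G)(\pi_yx)\ge(\ell_y-G)(\pi_yx)\ge RD(x)/\Lambda.$$
Keep one $y$ for each distinct plane. The map $\pi_y$ sends the convex region $\{\psi=\ell_y\}$ into itself, so these maps together are injective off a null set. By (6), (8) and Lemma 10,
$$P(D^21_{S_j})\le C\Lambda^2mH.\tag{16}$$

We also record a numerical fact. Let $\zeta_*:=\zeta(\Lambda m)=n^{-1}(n/\Lambda)^{1-\alpha}$. By (7), and since $\Lambda\le u\le n$ and $m\le1/\Lambda$,
$$z_j(K_j)\le C\zeta_*,\qquad\Lambda^2m\,\zeta_*=n^{-\alpha}\Lambda^{1+\alpha-a}\le\varepsilon.\tag{17}$$

**Step 2: the region $\psi\le2R$** — On $K_j\cap\{\psi\le2R\}$ we have $D/2=\operatorname{clip}((\psi_+-\hat g)/(2R))$. Apply Lemma 6, using $D\le\delta$ if $j\le k$, and (16) and (17) if $j>k$. The contribution of $S_j\cap\{\psi\le2R\}$ to (15) is $\lesssim\sqrt{\varepsilon H}+\varepsilon$.

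It remains to treat $S_j\cap U$ for $j>k$. Put $T:=\min(1,\Lambda m/\theta)$, and split $D$ into a low part $\min(D,\Lambda T)$ and a tall part $(D-\Lambda T)_+$.

**Step 3: the low part** — It equals $\Lambda T\operatorname{clip}((\psi-\hat g)/(T2^j))$. Apply Corollary 9 with $t=T$. Since $T\ge\Lambda m$, we have $\zeta(T)\le\zeta_*$. By (16) and (17), the contribution of $V$ is
$$\lesssim\sqrt{\zeta_*P(D^21_{S_j})}+\Lambda T\zeta_*\lesssim\sqrt{\varepsilon H}+\varepsilon/\theta.$$
The rest contributes at most $\Lambda T\,P_n((S_j\cap U)\setminus V)$. This set is deterministic, so the expectation is $\lesssim\Lambda T\zeta_*\le\varepsilon/\theta$.

**Step 4: the tall part** — It is nonnegative, so it suffices to bound its integral under $P_n$. We have
$$(D-\Lambda T)_+\le\sum_t\Lambda t\,1_{D>\Lambda t},$$
where $t$ runs over the numbers $T,2T,4T,\dots$ that are smaller than 1. There are at most $C\log n$ of them, and each satisfies $t\ge\Lambda m/\theta$.

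Fix one such $t$. Apply Lemma 8 with accuracy $t/2$ and with $w:=\Lambda/(\theta nt)$. Inside $A_i$, the set $\{D>\Lambda t\}$ is contained in the convex set
$$E_i:=\{x\in A_i:\ \ell_i(x)-\hat g(x)>t2^{j-1}\}.$$
Let $y_i$ be the anchor of $\ell_i$, let $\pi_i=\pi_{y_i}$, and put
$$B:=\{x\in K_{k+1}:\ g-G\ge tR/4\},\qquad\beta_i:=\mu_j(A_i\cap\pi_i^{-1}B).$$
Both $A_i$ and $y_i$ lie in the convex region $\{\ell_i=\max_{i'}\ell_{i'}\}$. So the sets $\pi_i(A_i)$ overlap only in null sets. On $B$ we have $1-G/g\ge t/8$. By (8) and Lemma 10,
$$\sum_i\beta_i\le2^rmP(B)\le CmH/t^2.\tag{18}$$
As in Step 1, concavity of $\ell_i-G$ gives
$$(\ell_i-G)(\pi_ix)>tR/2\qquad(x\in E_i).\tag{19}$$
Since $\ell_i\le g$, this implies $\mu_j(E_i)\le\beta_i$.

*Claim. There is a deterministic set $W_i$ with $\mu_j(W_i)\le Cmw$ such that either $E_i\subset W_i$ or $\beta_i\ge2^{-d}mw$.*

If $\mu_j(A_i)\le mw$, take $W_i=A_i$. Otherwise consider the deterministic convex function $\varphi=(g-\ell_i)\circ\pi_i\ge0$ on $A_i$. There are a level $q\ge0$ and a convex set $Z\subset A_i$ with $\mu_j(Z)=mw$, such that $\varphi\le q$ on $Z$ and $\varphi\ge q$ on $A_i\setminus Z$. Indeed, a sublevel set will do, unless the minimizers of $\varphi$ already have measure above $mw$. In that case, cut the set of minimizers by a half-space.

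Let $W_i=2Z-Z$. By the Rogers–Shephard inequality, $\mu_j(W_i)\le Cmw$. Suppose that some $x\in E_i$ is not in $W_i$. Then $(Z+x)/2$ is contained in $A_i\setminus Z$, so $\varphi\ge q$ on it. We also have $G\le g$ on $\pi_i(Z)$, which is interior to $\operatorname{dom}g$. By convexity and (19),
$$(G-\ell_i)\circ\pi_i\le q/2-tR/4\quad\text{on }(Z+x)/2.$$
Subtracting, $(g-G)\circ\pi_i\ge tR/4$ on this set, whose measure is $2^{-d}mw$. This proves the Claim.

Consider first the indices with $\beta_i\ge2^{-d}mw$. By Lemma 6, and because $1/(nmw)=\theta t/(\Lambda m)\ge1$,
$$P_n(E_i\cap S_j)\lesssim\beta_i+\frac1n\lesssim\beta_i\,\frac{\theta t}{\Lambda m}.$$
By (18), these indices contribute $\Lambda t\sum_iP_n(E_i\cap S_j)\lesssim\theta H$.

All other points of $U\cap\{D>\Lambda t\}$ lie in the deterministic set $W=(U\setminus\bigcup_iA_i)\cup\bigcup_iW_i$. By Lemma 8, $\mu_j(W)\lesssim mw(tw)^{\alpha-1}$. Hence, by (6) and (17),
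$$\mathbb E\big[\Lambda t\,P_n(W\cap S_j)\big]\lesssim\Lambda m(tw)^\alpha=\Lambda m\Big(\frac\Lambda{\theta n}\Big)^\alpha\le\frac\varepsilon\theta.$$
So the tall part is acceptable.

**Step 5: conclusion** — We have shown that $\int D(\hat f-f)\lesssim\theta H+\Xi_{k,Y}$ with $\mathbb E\,\Xi_{k,Y}\lesssim\varepsilon/\theta$. Let $Y$ increase along a deterministic sequence to a dense subset of $\operatorname{int}K_k$. There $D$ increases to $(g-\hat g)_+/R$, which is at least $\delta/2$ on $S_k\cap\{\hat g<g\}$. Therefore
$$\int_{S_k}\delta\,(\hat f-f)_+\lesssim\theta H+\Xi_k,\qquad\Xi_k:=\liminf_Y\Xi_{k,Y}.$$
By Fatou's lemma, $\mathbb E\,\Xi_k\lesssim\varepsilon/\theta$. On $\Omega_u$ there is no overshoot outside $K_J$, so summing over $k\le J$ proves the Theorem. ∎

## F Proof of Theorem 13

Note that $d+1+1/s=1-a$.

**Upper bound** — Take $u=n$ in Theorem 5, so that $\varepsilon=n^{-\alpha}+n^{1-a}$. By (7), the complement of $\Omega_u$ has probability at most $Cn^{1-a}$, and $h^2\le2$ there.

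**Lower bound $n^{-\alpha}$** — Kim and Samworth [11] prove that, for $d\ge2$, every estimator has worst-case squared Hellinger risk at least $n^{-2/(d+1)}/C$ over log-concave densities. These densities belong to $\mathcal F_s$.

**Lower bound $n^{1-a}$** — Let $f\propto(1+|x|^2)^{-r/2}$. Then $g\propto\sqrt{1+|x|^2}$ is convex. We first check that there are $\eta,\kappa>0$ such that
$$f'\in\mathcal F_s,\quad h^2(f',f)<\eta\quad\Longrightarrow\quad\int|x|f'\le\kappa.\tag{20}$$
This is also a consequence of [10, Theorem 3.6].

If (20) fails, there are $f_i=g_i^{-r}$ that converge to $f$ in Hellinger distance and whose first moments tend to infinity. Along a subsequence $g_i\to g$ almost everywhere, hence locally uniformly by convexity. Choose $\varrho$ such that $g\ge g(0)+2$ on the sphere of radius $\varrho$. For large $i$ we have $g_i\ge g_i(0)+1$ on that sphere, so $g_i(x)\ge|x|/\varrho$ outside it. Since $r>d+1$, the first moments are bounded, a contradiction.

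Taking $\gamma=\hat g\pm\ell$ in (4), with $\ell$ linear, shows that the mean of $\hat f$ is the sample mean $\bar X$. By (20), $h^2(\hat f,f)\ge\eta$ whenever $|\bar X|>\kappa$. The $X_i$ are symmetric, and $\Pr(|X_1|>v)\ge v^{-a}/C$ for $v\ge1$. Lévy's inequality then gives
$$\Pr(|\bar X|>\kappa)\ge\tfrac12\Pr\big(\max_i|X_i|>\kappa n\big)\ge n^{1-a}/C.$$
Hence $\mathbb E\,h^2(\hat f,f)\ge n^{1-a}/C$. ∎
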